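# AirRoute: Order-Optimal Latency of Over-the-Air TopK MoE with Worst-Case Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air Mixture of Experts (MoE) places $N$ experts on wireless clients, activates the $K$ with the highest scores, and lets the channel add their $d$-dimensional outputs. Superposition makes the addition cheap, but the least possible cost of the selection, and hence of the whole layer, has not been known. We determine both up to absolute constants, over all interactive analog and digital protocols. We assume an equalized Gaussian multiple-access channel with noiseless feedback and average SNR $P\ge1$. The clients hold arbitrary distinct $b$-bit scores, with $\log N+2\le b\le N$ and $K\le N/2$. At constant distortion and error probability, the layer takes
$$\Theta\Big(1+\frac{\log N}{\log\log (NP)}+\frac{b}{\log (bP)}+\frac{d\log (2K)}{\log (2KP)}\Big)$$
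channel uses. Routing alone takes the same without the last term. The result also holds under a peak-power limit if $P\le b$ and $\log K\le\sqrt b$. With only $r$ uplink rounds, the layer costs $d+(Nd)^{1/r}$, up to factors polynomial in $b+\log(dP)$. Thus, without a routing phase, superposition gains at most such factors over orthogonal access.

## I. Introduction

MoE models are often too large for one edge device, so their experts are spread over wireless clients. Each layer then needs two communication steps. *Routing* selects the most relevant experts, and *aggregating* fuses their outputs. In AirMoE, Kou *et al.* [1] let the selected clients transmit simultaneously, so that the aggregation latency does not grow with $K$.

However, this resolves only one of the two bottlenecks. The router of [1] collects a digital report from each of the $N$ clients. Three questions remain. Can superposition also make routing take constant time? Can the latency of the *whole* layer be independent of $K$? Is a separate routing phase necessary?

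These questions need a converse, and splitting the network along a cut does not give a useful one. For $K=1$, two internally cooperating groups need only compare their best scores, which takes $O(\log b)$ bits [2]. For $b=\Theta(\log N)$ and fixed SNR this is $O(\log\log N)$. We show that the true cost is $\Theta(\log N/\log\log N)$.

Under the assumptions stated in the abstract, our contributions are as follows:

- We propose **AirRoute**, which routes faster than bisection on the score. Its general version uses average power. A second version, for $P\le b$ and $\log K\le\sqrt b$, uses softmax weights as bounded transmit amplitudes.
- We prove two converses that apply to every protocol. One nests many comparisons inside one score, and the other uses linearity to subtract clients from the channel.
- We obtain the optimal latency in all five parameters $N,K,b,d,P$. At fixed SNR it is $\Theta(d+b/\log b)$ for every $K\le N/2$, and batching tokens does not reduce the order of the routing cost per token.
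- We determine the trade-off between rounds and latency, up to factors polynomial in $b+\log(dP)$.

Section II discusses earlier work, and Section III gives the model. Section IV describes AirRoute. Section V states the guarantees, which are proved in the appendices. Section VI concludes.

## II. Related Work

### A. Wireless MoE

Besides [1], recent over-the-air MoE designs optimize power control and expert placement [3] or multi-antenna aggregation [4]. They build on computation over multiple-access channels [5]. In [3] the gate resides at the server, so selection uses no uplink. In [1] each score depends on a prototype library kept by the client, which makes routing a communication problem.

We study the latter setting and optimize over all protocols.

### B. Over-the-Air Selection

The closest scheme is ScalableMax of Agrawal, Frey and Stańczak [6]. It narrows down the maximum one score bit at a time, so its cost is linear in the description length of the scores. Splitting algorithms select the best $K$ clients in $O(K)$ slots on average when the scores are i.i.d. with a known law [7]. Wang, Jeon and Gastpar [8] give block-coded computation rates for type-threshold functions, which include the maximum.

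For worst-case scores, we improve the linear cost $b$ to $b/\log b$ at fixed SNR and prove that this is optimal.

### C. Selection and Communication Complexity

Trade-offs of the form $N^{1/r}$ are classical for multi-pass median selection [9], [10], and there are related bounds for wired networks [11]. They give nothing comparable for the maximum, which is easy in both models.

Our round converse adapts round elimination [12], [13] and the subtraction idea from lower bounds for linear sketches, as in [14]. Our other converse uses the information cost of AND [15] and internal-information direct sums [16]. AirRoute borrows backtracking from [17] (see also [6]), signature sorting from [18], and sampled pivots from [19].

To our knowledge, the direct sum over nested cuts, the product $Nd$ in the round trade-off, and the matching latency bounds are new.

## III. Over-the-Air TopK Formulation

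Table I lists the main notation. Logarithms are base 2, and $c,C$ denote positive absolute constants.

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ K$ | Numbers of clients and of activated experts |
| $s_j,\ b$ | Score of client $j$ and its length in bits |
| $y_j,\ d$ | Output of client $j$ and its dimension |
| $\mathcal S,\ s^*$ | TopK set and $K$-th largest score |
| $T,\ r,\ P$ | Channel uses, rounds and SNR |

### A. Scores and Expert Outputs

Client $j$ holds $s_j\in\{0,\dots,2^b-1\}$ and $y_j\in[-1,1]^d$. The layer output is $y=\sum_{j\in\mathcal S}y_j$.

In [1], a client knows both the broadcast query and its own prototype, so it can compute its score locally. Appending its index makes the scores distinct. Local fusion weights can be absorbed into $y_j$, and their normalizer is another sum over $\mathcal S$. We measure accuracy on the unnormalized sum.

### B. Communication Model

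After channel inversion, the cloud receives
$$R_t=\sum_{j=1}^N X_{j,t}+Z_t,\qquad t=1,\dots,T,\tag{1}$$
where the $Z_t$ are i.i.d. $\mathcal N(0,1)$. The uses are divided in advance into $r$ rounds. After each round, the cloud broadcasts what it received, noiselessly and for free. The signal $X_{j,t}$ may be any function of $(s_j,y_j)$, earlier broadcasts, and public or private coins. Unless $r$ is specified, we allow $r=T$.

The *average-power* constraint is $\mathbb E\sum_tX_{j,t}^2\le TP$ for every client and every input. The stronger *peak-power* constraint is $X_{j,t}^2\le P$.

### C. Latency Objectives

A protocol *routes* if, on every input, with probability at least $0.9$ all clients decide correctly whether they belong to $\mathcal S$.

It *evaluates the layer* if, on every input, with probability at least $0.9$ the cloud outputs $\hat y$ with
$$\|\hat y-y\|_2^2\le d/100.\tag{2}$$
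Such a protocol need not route explicitly.

Let $T_{\rm route}$ and $T_{\rm layer}$ be the least $T$ for the two tasks. Let $T^{(r)}_{\rm layer}$ be the least $T$ for evaluating the layer in at most $r$ rounds.

## IV. Methodology

AirRoute shrinks an interval around $s^*$, sorts the few clients left in it, and then aggregates. Throughout, $L_0$ is a sufficiently large absolute constant.

### A. Windows and Backtracking

To *count* a set of clients, its members send $1$ for a constant number of uses, and the cloud rounds the average. The error probability can be made any small constant.

A *window* is a triple $(I,m,\kappa)$, where $I$ is an integer interval and $1\le\kappa\le m\le|I|$. It is *valid* if exactly $m$ scores lie in $I$ and exactly $K-\kappa$ lie above $I$. In that case $s^*$ is the $\kappa$-th largest score in $I$. Two counts test validity.

A window is *final* if $m\le m_0$, where $m_0=b^{1/12}$ if $P\le b$ and $m_0=1$ otherwise.

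The cloud keeps a stack whose root is $(\{0,\dots,2^b-1\},N,K)$. It repeats the following iteration a fixed number of times.

1. Test the top window. If the test fails, pop it (unless it is the root) and end the iteration.
2. If the window is final, push a copy of it.
3. Otherwise run a refinement step. Push the resulting window $(I',m',\kappa')$ if $I'\subseteq I$, $m'\le m$, and the step's progress condition holds.

### B. Sorting a Few Anonymous Clients

Let $L\ge L_0$ and $k=\lceil L^{1/12}\rceil$. Suppose that at most $2k$ participants hold $L$-bit keys. Each picks a random label in $[k^3]$ and writes only in that label's field of a common bit string. When the labels are distinct, superposition concatenates the messages.

Each key is cut into $\lceil\sqrt L\rceil$ chunks of at most $\lceil\sqrt L\rceil$ bits. A participant first sends a presence flag and a public random $O(\log L)$-bit hash of each chunk. For every pair of labels, the cloud finds the first chunk whose hashes differ. All participants then send their chunks at these at most $2k^2$ positions.

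With probability at least $0.99$, no two labels and no two unequal chunks collide. The strings then determine the order of the keys. Their total length is $O(k^5\sqrt L\log L)=O(L^{0.95})$.

### C. Sampled Refinement for Average Power

Given $(I,m,\kappa)$, set
$$L=L_0+\lceil\log(mP)\rceil,\qquad k=\lceil L^{1/12}\rceil,\qquad q=\min\{1,k/m\}.$$
Cut $I$ into at most $2^L$ consecutive cells of size at most $\lceil|I|/2^L\rceil$. Each client in $I$ participates with probability $q$, and its key is the index of its cell. The participants are sorted as above, in decreasing order.

Two *pivots* then send their keys. If $q=1$, both are the participant in position $\kappa$. Otherwise they are the participants in positions $\lfloor q\kappa-k^{2/3}\rfloor$ and $\lceil q\kappa+k^{2/3}\rceil$. A position outside the sample is replaced by the corresponding end cell of $I$.

These $O(L)$ bits are packed $\lfloor L/4\rfloor$ to a symbol, as integers with a large constant spacing. A constant number of counts then determine whether $s^*$ lies in a pivot cell or strictly between the two, and give the new window. The progress condition is
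$$|I'|\le\lceil|I|/2^L\rceil\quad\text{or}\quad m'\le m/L^{1/40}.\tag{3}$$

### D. Softmax Refinement for Peak Power

Map $I$ increasingly and affinely onto $[0,1]$, and let $x_j$ be the image of $s_j$. Set $\epsilon=b^{-1/40}$. Let $\lambda=\frac12\ln m$ if $\log m\ge3\sqrt b$, and $\lambda=0$ otherwise.

In two channel uses, the clients in $I$ send
$$w_j=e^{\lambda(x_j-1)}\quad\text{and}\quad w_jx_j.$$
The ratio $\hat u$ of the received symbols estimates the softmax mean $u=\sum w_jx_j/\sum w_j$.

Split $I$ into the part with $|x-\hat u|\le2\epsilon$, the part above it, and the part below it. Counts identify the part containing $s^*$ and give the new window. The progress condition is
$$|I'|\le4\epsilon|I|+1\quad\text{or}\quad m'\le\frac{m}{1+\epsilon e^{\lambda\epsilon}}.\tag{4}$$

### E. Activation

When the iterations end, the clients above the final window activate. If $m=1$, so does the client inside it.

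Otherwise $P\le b$, and the $m\le b^{1/12}$ clients inside are sorted by their full scores, with $L=b+L_0$. Each bit is repeated $O(\log b)$ times at unit amplitude. The best $\kappa$ of these clients activate.

## V. Theoretical Guarantees and Fundamental Limits

### A. Assumptions

**Assumption 1 (Channel).** The channel is (1), with $P\ge1$. The power constraint is the average one unless stated otherwise.

**Assumption 2 (Scores).** The scores are distinct and otherwise arbitrary. Moreover $N\ge16$, $1\le K\le N/2$, and $\log N+2\le b\le N$.

Both assumptions are in force in all statements below. Define
$$\Gamma=1+\frac{\log N}{\log\log(NP)}+\frac b{\log(bP)},\qquad \Delta=\frac{d\log(2K)}{\log(2KP)}.$$

### B. Routing and Aggregating Bounds

**Lemma 1 (Latency of AirRoute).** With sampled refinement, AirRoute routes in $O(\Gamma)$ uses. If $P\le b$ and $\log K\le\sqrt b$, softmax refinement routes in $O(b/\log b)$ uses with all amplitudes at most $1$. Both succeed with probability at least $0.95$.

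*Proof.* See Appendix A.

Each refinement either shortens the score interval or discards many clients. Backtracking absorbs the channel errors at a constant-factor cost.

**Lemma 2 (Aggregating).** If the clients know whether they belong to $\mathcal S$, then $O(1+\Delta)$ uses achieve (2) with probability $0.99$ under peak power. Conversely, $T_{\rm layer}\ge c\Delta$.

*Proof.* See Appendix B.

This is the familiar part of the cost. The next two lemmas show that the routing terms are also unavoidable.

**Lemma 3 (Cost of score precision).** Suppose a protocol processes $M\ge1$ tokens jointly. For each token separately, it routes or evaluates the layer with probability at least $0.9$. Then
$$T\ge\frac{cMb}{\log(bP)}.$$

*Proof.* See Appendix C.

In the hard instance, each rival shares a different prefix of the leader's score. Every single cut is easy, but one received sequence must serve $\Theta(b)$ nested cuts, and their information costs add.

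**Lemma 4 (Cost of limited interaction).** If an $r$-round protocol achieves (2) with probability at least $0.89$ on every input, then
$$T\ge\frac{c\,(Nd)^{1/r}}{r^2\log(NdP)}.$$

*Proof.* See Appendix D.

A client's contribution to a linear channel can be cancelled by anyone who can compute it. A protocol for the maximum therefore also handles deletions, and the maximum under deletions is hard.

### C. Main Result

**Theorem 1 (Optimal latency).** With absolute implied constants,
$$T_{\rm route}=\Theta(\Gamma),\qquad T_{\rm layer}=\Theta(\Gamma+\Delta).$$
If $P\le b$ and $\log K\le\sqrt b$, the same holds under peak power.

*Proof.* See Appendix E.

Theorem 1 has three consequences.

1. Routing first and aggregating afterwards, as advocated in [1], is optimal up to a constant factor.
2. At fixed SNR the layer costs $\Theta(d+b/\log b)$, so invariance in $K$ extends to the whole layer.
3. Invariance in $N$ fails, and power helps very little. For $b=\Theta(\log N)$, routing costs $\Theta(\log N/\log\log N)$ at every SNR from $1$ to $2^{\mathrm{polylog}\,N}$.

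**Remark 1 (Batching).** If $P\le b$, then $\Gamma=\Theta(b/\log b)$. By Lemmas 1 and 3, the routing cost per token is then $\Theta(b/\log b)$ for every batch size.

### D. Round Complexity

**Theorem 2 (Rounds versus latency).** Let $\Lambda=b+\log(dP)$. For every $r\ge1$, under either power constraint,
$$\Lambda^{-C}\big(d+(Nd)^{1/r}\big)\ \le\ T^{(r)}_{\rm layer}\ \le\ \Lambda^{C}\big(d+(Nd)^{1/r}\big).$$

*Proof.* See Appendix F.

This quantifies how the two bottlenecks are coupled. Up to powers of $\Lambda$, one round costs $Nd$, as if every client uploaded its output separately. One routing round lowers the cost to $d+\sqrt{Nd}$. For $d\ge2$, the cost falls to $d$ once $r\ge1+\log N/\log d$.

## VI. Conclusion

We determined the order of the worst-case latency of an over-the-air TopK layer under Assumptions 1 and 2. We also found its dependence on the number of rounds, up to powers of $\Lambda$.

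The results have limits. The constants are large and have not been optimized, and the model has ideal equalization and free feedback. Favorable score distributions can be cheaper than the worst case. Under peak power the converses always apply, but we match them within constants only when $P\le b$ and $\log K\le\sqrt b$. The peak-limited median remains open.

## Appendix A: Proof of Lemma 1

**Backtracking.** Suppose that a refinement step has three properties:

- It takes $O(1)$ uses.
- From a valid non-final window, it produces a valid, accepted window with probability at least $0.9$.
- Every chain of accepted refinements from the root has length at most $D$.

Let $\Phi$ be the number of valid entries on the stack minus the number of invalid ones. An iteration changes $\Phi$ by at most $1$. Given any history, it increases $\Phi$ with probability at least $0.89$, by popping an invalid window or pushing a valid one.

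By Azuma's inequality, $\Phi>D+1$ after $O(D+1)$ iterations with probability $0.99$. The stack has at most $D+1$ non-final entries, followed by copies of one final window. That final window must then be valid.

Activation fails with probability at most $0.02$. It uses the channel only when $P\le b$, and then costs $O(b^{0.95}\log b)=O(b/\log(bP))$. It remains to check the three properties for each refinement step.

**Sampled refinement.** The step sends $O(L)$ bits at $\lfloor L/4\rfloor$ bits per symbol, so it takes $O(1)$ uses. A large constant spacing makes all of them correct with probability $0.99$.

If $q=1$, the pivot cell contains $s^*$. Suppose $q<1$, and let $n(\ell)$ be the number of participants among the best $\ell$ clients in $I$. By Kolmogorov's maximal inequality, with probability at least $1-k^{-1/3}$,
$$|n(\ell)-q\ell|<k^{2/3}\quad\text{for all }\ell\le m.$$
On this event there are fewer than $2k$ participants. The participants in the two pivot positions, ordered by score, lie on either side of rank $\kappa$. Their ranks differ from $\kappa$ by at most $(2k^{2/3}+1)/q\le3mk^{-1/3}$. If a position is outside the sample, the corresponding end rank obeys the same bound. Ties between keys do not change the key in a given position.

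Hence $s^*$ lies in a pivot cell, or in an interval between them that holds at most $6mk^{-1/3}\le m/L^{1/40}$ clients. This gives (3) with probability at least $0.9$.

We next bound $D$. A non-final window has $mP\ge(bP)^{1/24}$. The first alternative of (3) therefore occurs $O(1+b/\log(bP))$ times in a chain.

For the second alternative, let $\nu=\log(NP)$. While $L\ge\sqrt\nu$, each occurrence divides $m$ by at least $\nu^{1/80}$, so there are $O(\log N/\log\nu)$ of them. Once $L<\sqrt\nu$, each still halves $m$, so at most $\sqrt\nu$ more occur. This last case requires $\log P<\sqrt\nu\le\nu/2$. Then $\nu\le2\log N$, and so $\sqrt\nu=O(\log N/\log\nu)$. Thus $D=O(\Gamma)$.

Whether or not the window is valid, a client's expected energy in one iteration is
$$O(1+q2^{L/2})=O\big(1+Pk/\sqrt{mP}\big)=O(P).$$
Lengthening the protocol by a constant factor with silent uses meets the power constraint.

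**Softmax refinement.** We may assume that $b$ is large, since otherwise $N$ is bounded and all scores can be sent in turn.

We have $m^{-1/2}\le w_j\le1$, so $\sum w_j\ge\sqrt m\ge b^{1/24}$. Hence $|\hat u-u|=O(b^{-1/24})\le\epsilon$ with probability $0.99$. The upper part of $I$ then lies in $\{x>u+\epsilon\}$, and the lower part in $\{x<u-\epsilon\}$. Since $\sum w_j(x_j-u)=0$,
$$\epsilon\sum_{x_j>u+\epsilon}w_j\le\sum_{x_j<u}w_j,\qquad \epsilon\sum_{x_j<u-\epsilon}w_j\le\sum_{x_j>u}w_j.\tag{5}$$

There are four cases for the position of $s^*$.

- *Middle part.* The first alternative of (4) holds.
- *Upper part.* The first inequality of (5) gives $\epsilon e^{\lambda\epsilon}m'\le m-m'$, which is the second alternative.
- *Lower part, $\lambda=0$.* The second inequality gives $\epsilon m'\le m-m'$, which is again the second alternative.
- *Lower part, $\lambda>0$.* Fewer than $K$ clients have $x_j\ge u-\epsilon$, so (5) gives $\sum w_j\le2K/\epsilon<2^{1.5\sqrt b}\le\sqrt m$. This case is therefore impossible.

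A non-final window has $|I|\ge m>1/\epsilon$. The first alternative thus multiplies $|I|$ by at most $5\epsilon$, and it occurs $O(b/\log b)$ times.

When $\lambda>0$, the second alternative lowers $\ln m$ by at least $\lambda\epsilon-\ln(1/\epsilon)\ge b^{0.4}$, so it occurs at most $b^{0.6}$ times. When $\lambda=0$, it occurs $O(\sqrt b/\epsilon)$ times. Thus $D=O(b/\log b)$. ∎

## Appendix B: Proof of Lemma 2

**Upper bound.** If $P\le(100K)^8$, then $\Delta=\Theta(d)$. Send each coordinate uncoded a constant number of times and apply Markov's inequality.

Otherwise, round each coordinate to a multiple of $1/(20K)$. This changes each coordinate of $y$ by at most $1/40$. Represent the rounded value by an integer in $[0,40K]$. Sums of $K$ such integers are less than $Q=(100K)^2$.

Pack $\lfloor\log P/(4\log Q)\rfloor\ge1$ coordinates into one base-$Q$ integer, and multiply it by $P^{1/4}$. This respects peak power and takes $O(1+\Delta)$ uses. A symbol is decoded wrongly with probability at most $2e^{-\sqrt P/8}$. After clipping to $[-K,K]$, a wrong symbol costs at most $4K^2$ in squared error per coordinate. Markov's inequality gives (2).

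**A capacity bound.** Let $\omega$ denote all coins of a protocol. Suppose that only $\ell$ clients have variable inputs. The signals of the others are then functions of $\omega$ and earlier outputs. Suppose also that part of the noise may be revealed, leaving independent Gaussian noise of variance $\sigma^2$.

Apply the chain rule and the Gaussian maximum-entropy bound to each use, and then the Cauchy–Schwarz and Jensen inequalities. This gives
$$I(\text{inputs};R\mid\omega,\text{revealed noise})\le\frac T2\log\Big(1+\frac{\ell^2P}{\sigma^2}\Big).\tag{6}$$

**Lower bound.** Fix the scores and the unselected outputs. Choose the selected outputs so that $y$ is uniform on $\{0,\dots,K\}^d$. Under (2), rounding $\hat y$ gets at most $d/25$ coordinates wrong. The average coordinate error probability is therefore at most $0.14$. Fano's inequality gives
$$I(y;R\mid\omega)\ge d\,\big(0.86\log(K+1)-0.59\big).$$
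Now use (6) with $\ell=K$ and $\sigma^2=1$. ∎

## Appendix C: Proof of Lemma 3

Here and in Appendix D, divide the score range into quarters, each containing at least $N$ values. At most $N/2+1$ *live* clients have scores in the two middle quarters. Of the other clients, $K-1$ have fixed scores in the top quarter and the rest have fixed scores in the bottom quarter. All non-live clients have output $0$. Exactly one live client is selected.

**Step 1: Nested comparisons.** Let $n=\lfloor(b-2)/2\rfloor\ge b/4$. The live clients are a leader and rivals $1,\dots,n$. For each position $i\le n$ and token $\mu\le M$, take bits $A_{i\mu}$ and $B_{i\mu}$.

Up to a common offset, the scores for token $\mu$ have $n$ base-4 digits, most significant first:

- Digit $i$ of the leader is $3-2A_{i\mu}$.
- Rival $i$ copies the leader's first $i-1$ digits, then has the digit $2B_{i\mu}$, and then zeros.

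The scores are distinct, because the position of the first even digit identifies the client. Rival $i$ beats the leader exactly when $A_{i\mu}=B_{i\mu}=1$.

Give the leader the all-ones output and the rivals output $0$. For either task, the leader then learns with probability at least $0.9$ whether it is selected for a given token.

**Step 2: The information budget.** Let the pairs $(A_{i\mu},B_{i\mu})$ be independent and uniform on $\{00,01,10\}$. Order the indices $e=(i,\mu)$ lexicographically. Write $A_i,B_i$ for all bits at position $i$, and $A_{[i]},B_{[i]}$ for all bits at positions up to $i$.

Split the noise as $Z=Z'+Z''$, with independent parts of variance $1/2$. Define
$$\alpha_e=I(B_e;R\mid A,B_{>e},Z',\omega),\qquad \beta_e=I(A_e;R\mid A_{<e},B_{[i]},Z'',\omega).$$
By the chain rule, $\sum_e\alpha_e=I(B;R\mid A,Z',\omega)$. For each $i$,
$$\sum_\mu\beta_{(i,\mu)}=I(A_i;R\mid A_{[i-1]},B_{[i]},Z'',\omega)\le I(A_i,B_i;R\mid A_{[i-1]},B_{[i-1]},Z'',\omega).$$
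The right sides sum to $I(A,B;R\mid Z'',\omega)$. Applying (6) twice gives
$$\sum_e(\alpha_e+\beta_e)\le T\log\big(1+2(n+1)^2P\big).\tag{7}$$

**Step 3: One cut for each index.** Fix $e=(i,\mu)$. We construct a two-party protocol in which Alice holds $A_e$ and Bob holds $B_e$.

They publicly sample $\omega$, $A_{<e}$, and $B_{i\mu'}$ for $\mu'>\mu$. Conditionally on these, Alice privately samples the remaining bits with index after $e$, and Bob privately samples $B_{<e}$. Thus Alice knows $(A,B_{>e})$, and Bob knows $(A_{<e},B_{[i]})$.

Bob simulates rivals $1,\dots,i$, and Alice simulates everyone else. At each use, Alice announces the sum of her clients' signals plus private noise $Z'_t$. Bob does the same with $Z''_t$. The two announcements add up to $R_t$. No pair other than $e$ equals $11$, so Alice computes $A_e\wedge B_e$ with error at most $0.1$ on all four inputs.

Let $\tau$ be the transcript, including the public samples. Alice's whole view is equivalent to $(A,B_{>e},Z',\omega,R)$. Given $A_e$, everything in it except $R$ is independent of $B_e$. The same reasoning applies to Bob, so
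$$I(B_e;\tau\mid A_e)\le\alpha_e,\qquad I(A_e;\tau\mid B_e)\le\beta_e.$$

**Step 4: The cost of AND.** This step follows [15]. Let $\tau_{xy}$ be the law of $\tau$ on input $(x,y)$. Let $H$ be the Hellinger metric, with $H^2(p,q)=1-\int\sqrt{pq}$. We use two standard facts: total variation is at most $\sqrt2H$, and Jensen–Shannon divergence in bits is at least $H^2$.

The density of $\tau_{xy}$ factors as $f_x(\tau)g_y(\tau)$. Hence $H(\tau_{00},\tau_{11})=H(\tau_{01},\tau_{10})$. Moreover, given $\tau$ and $x$, the law of Alice's private samples does not depend on $y$. Correctness therefore forces $\tau_{10}$ and $\tau_{11}$ to be at least $0.8$ apart in total variation.

Put $H_1=H(\tau_{00},\tau_{10})$ and $H_2=H(\tau_{00},\tau_{01})$. The triangle inequality gives $0.8/\sqrt2\le2H_1+H_2$, so $H_1^2+H_2^2\ge0.064$. Each input bit is $0$ with probability $2/3$, and the other bit is then uniform. Hence
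$$\alpha_e+\beta_e\ge\tfrac23(H_1^2+H_2^2)>0.04.$$
Summing over the $nM$ indices and using (7) proves the lemma. ∎

## Appendix D: Proof of Lemma 4

We may assume $T\le Nd$. Define the game $\mathcal G(n)$ as follows. Alice holds $U\subseteq[n]$ and payloads $z_1,\dots,z_n\in\{\pm1\}^d$. Bob holds $V\subsetneq U$ and $(z_j)_{j\in V}$. He must output $z_{\max(U\setminus V)}$ with at most $d/100$ wrong coordinates.

**Step 1: Subtracting clients.** Use $n=\lfloor N/2\rfloor$ live clients. If $j\in U\setminus V$, client $j$ is *on*: it has the $j$-th score of the third quarter and output $z_j$. Otherwise it is *off*: it has the $j$-th score of the second quarter and output $0$. Under (2), the signs of $\hat y$ solve $\mathcal G(n)$.

Clip the live signals at amplitude $\sqrt{200nTP}$. By Markov's inequality, this changes the execution with probability at most $1/200$. Next round them to multiples of $1/(200nT)$. Given the same history, this shifts the mean of each $R_t$ by at most $1/(200T)$. The law of $R$ therefore changes by at most $1/200$ in total variation. The error is now at most $0.12$.

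Make the coins and the noise public. Let $x_{j,t}(z_j)$ and $x_{j,t}(\mathrm{off})$ be the modified signals of client $j$, given the history. Put $\delta_{j,t}=x_{j,t}(z_j)-x_{j,t}(\mathrm{off})$. Then
$$R_t=(\text{a term known to both})+\sum_{j\in U}\delta_{j,t}-\sum_{j\in V}\delta_{j,t}.$$
Alice can compute the first sum, and Bob the second. Each sum takes $O(\log(NdP))$ bits. So each party sends at most $h=\lceil CT\log(NdP)\rceil$ bits in total.

The $r$ simultaneous rounds can be simulated by $r$ alternating messages, where message $t$ carries its sender's sums for rounds $t-1$ and $t$. Choose the first speaker so that Alice speaks last.

**Step 2: Removing a message.** Call a public-coin alternating protocol *admissible* if Alice speaks last and each message has at most $h$ bits, except that an opening message by Alice may have $2h$ bits.

*Claim.* Let $t\ge2$. If $\mathcal G(kn')$ has an admissible $t$-message protocol with error $\varepsilon$, then $\mathcal G(n')$ has an admissible $(t-1)$-message protocol with error at most $\varepsilon+\sqrt{h/k}$.

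By the minimax theorem, it suffices to handle an arbitrary distribution on $\mathcal G(n')$. Draw $k$ independent instances $(U^l,V^l,z^l)$ from it, and a uniform $i\in[k]$. In each case below, we combine them in $k$ consecutive blocks to form an instance whose answer is that of block $i$. Fix the coins so that the error on this combined distribution is at most $\varepsilon$. Let $W$ be the first message.

*Case 1: Alice speaks first.* She holds $(U^l,z^l)$ in every block. Bob's set is $\emptyset$ in blocks $l<i$, $V^i$ in block $i$, and $U^l$ in blocks $l>i$. Let $E=(i,(U^l,z^l)_{l>i})$.

Given $(E,U^i,z^i)$, the set $V^i$ is independent of $W$. The chain rule therefore gives
$$I(W;U^i,V^i,z^i\mid E)\le2h/k.$$
In the new protocol, the parties place their actual instance in block $i$ and sample $(E,W)$ publicly. Alice samples the lower blocks conditionally on $(E,W,U^i,z^i)$. They continue from the second message.

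*Case 2: Bob speaks first.* He holds $V^l$ and its payloads in every block. Alice holds all payloads. Her set is the full block for $l<i$, $U^i$ in block $i$, and $V^l$ for $l>i$. Let $E=(i,(z^l)_{l\ne i},(V^l)_{l>i})$.

Given $(E,V^i,z^i)$, the set $U^i$ is independent of $W$. The chain rule, conditioned on all payloads, gives
$$I(W;U^i,V^i\mid E,z^i)\le h/k.$$
In the new protocol, the actual instance is again placed in block $i$, and $E$ is public. Alice samples $W$ given $(E,z^i)$ and sends it together with her reply. Bob samples $(V^l)_{l<i}$ conditionally on $E$, $W$ and instance $i$. He can do this because that law depends on instance $i$ only through his own input. They continue from the third message.

In both cases a party samples arbitrarily if its conditioning event has probability zero. By Pinsker's inequality, the simulated joint law is within $\sqrt{h/k}$ of the true one in total variation. This proves the claim.

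**Step 3: One message.** Consider a one-message protocol for $\mathcal G(n_1)$ with error at most $1/4$. Take uniform payloads, $U=[n_1]$ and $V=\{i+1,\dots,n_1\}$. Bob's average coordinate error is at most $0.26$. Fano's inequality gives $I(W;z_i\mid z_{>i},\text{coins})\ge d/6$ for every $i$. Summing over $i$, the message has at least $n_1d/6$ bits.

In particular $h\ge d/6$. Indeed, when $U=\{1\}$ and $V=\emptyset$, Alice can simulate Bob in Step 1 and send all her bits at once.

**Step 4: Conclusion.** Set $k=100r^2h$ and $n_1=\lfloor12h/d\rfloor+1\le18h/d$. Suppose $n\ge k^{r-1}n_1$. Then $r-1$ applications of the claim give a one-message protocol for $\mathcal G(n_1)$ with error at most $0.22$. Its message has at most $2h<n_1d/6$ bits, contradicting Step 3.

Therefore $nd<18hk^{r-1}\le(100r^2h)^r$. Substituting the value of $h$ proves the lemma. ∎

## Appendix E: Proof of Theorem 1

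Lemmas 1 and 2 give the upper bounds, including those under peak power. Lemmas 2 and 3 give the lower bounds $c\Delta$ for the layer and $cb/\log(bP)$ for both tasks. In particular $T\ge1$.

For the remaining term, we reduce both tasks to the layer with $d=1$. Given a layer protocol, copy each scalar output into all $d$ coordinates and average the estimate. Given a routing protocol, append $O(1)$ uses by Lemma 2, which leaves a success probability of at least $0.89$.

Let $T'\le T+O(1)$ be the length of the resulting protocol. Lemma 4 with $r=T'$ gives
$$N^{1/T'}\le C\,T'^3\log(NP).$$
Either $T'>\log N$, or the right side is at most $C\log^4(NP)$. In both cases $T'\ge c\log N/\log\log(NP)$. Since $T\ge1$, the same order holds for $T$.

Peak-limited protocols satisfy the average constraint, so all the lower bounds apply to them. ∎

## Appendix F: Proof of Theorem 2

**Lower bound.** Lemma 2 gives $T\ge cd/\Lambda$. If $r\le\log(Nd)$, Lemma 4 gives $T\ge c(Nd)^{1/r}/\Lambda^3$. For larger $r$ we have $(Nd)^{1/r}\le2$, so the first bound suffices.

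**Upper bound.** By using fewer rounds if necessary, we may assume $r\le\lceil\log(Nd)\rceil$. Put $g=\lceil d+(Nd)^{1/r}\rceil\ge2$. Every count below is repeated $O(\Lambda)$ times at unit amplitude, so all counts are exact with probability $0.99$.

We use the Count-Min sketch over dyadic intervals [20]. For at most $m$ scores of $b$ bits, it has $g\Lambda^{O(1)}$ counters, and a client adds $0$ or $1$ to each. With failure probability at most $1/(100r)$, it estimates the number of scores in every interval to within $m/(4g)$.

Maintain an interval $I\ni s^*$ that holds at most $m$ clients, starting from the full range with $m=N$. In each of the first $r-1$ rounds, count the clients above $I$ and sketch those inside it.

The cloud then knows the rank of $s^*$ in $I$. It also knows, to within $m/(4g)$, how many scores of $I$ lie above each threshold. Because the scores are distinct, this number changes by at most one between consecutive thresholds. The cloud thus obtains a subinterval that contains $s^*$ and holds at most $m/g+2$ clients. After $r-1$ rounds,
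$$m\le N/g^{r-1}+4\le5g/d.$$

In the last round, the clients above $I$ are counted and send their outputs uncoded in $O(d)$ uses. Each client in $I$ picks one of $\lceil2m\rceil$ buckets in each of $O(\Lambda)$ independent tables. There it writes a flag, its score, and its output rounded to multiples of $1/(20K)$.

With probability $0.99$, every such client is alone in some bucket, which the cloud recognizes by a flag count of one. The cloud reads these scores and adds the outputs of the selected clients to the uncoded sum. This achieves (2) with overall probability at least $0.9$.

The last round takes $O\big(d+\Lambda^2m(b+d\log 2K)\big)=g\Lambda^{O(1)}$ uses, and each earlier round also takes $g\Lambda^{O(1)}$. Since $r\le\Lambda$, the theorem follows. ∎
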